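\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vspan}{span}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\Ks}{K_{\sigma}}
\newcommand{\hk}{\widehat{\kappa}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{Optimal iteration numbers for conjugate gradient and Lanczos
approximate posteriors in Gaussian process regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conjugate gradient and Lanczos iterations replace the matrix inversion in
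Gaussian process regression by a number of matrix-vector products.
Stankewitz and Szab\'o proved that the resulting approximate posteriors keep
the contraction rate of the exact posterior after $m_n\log n$ iterations, where
$m_n$ is the effective dimension. Their theorem requires simple and convexly
decaying kernel eigenvalues, uniform moment bounds for the eigenfunctions, and
$m_n=o(\sqrt n/\log n)$.

We show that $O(m_n)$ iterations suffice under the same assumptions. For
Mat\'ern kernels and for smooth kernels on a cube, we dispense with these
assumptions by proving that the random design itself separates the eigenvalues
of the kernel matrix. This determines the required iteration number in every
dimension and at every smoothness. For the Mat\'ern prior of regularity
$\alpha$, the minimax rate is attained if and only if the iteration number is at
least of order $n^{d/(2\alpha+d)}$. For the squared exponential prior, we find
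the threshold including its leading constant. In both cases, no other choice of
search directions has a smaller threshold.
\end{abstract}

\section{Introduction}

Gaussian process (GP) priors are a standard tool for nonparametric regression.
We consider observations
\begin{equation}\label{eq:model}
  Y_i=f(X_i)+e_i,\qquad i=1,\dots,n,
\end{equation}
with i.i.d.\ design points $X_i\sim G$ in $\mathfrak X\subset\R^d$ and
independent errors $e_i\sim N(0,\sigma^2)$. Under a centered GP prior with
kernel $k$, the posterior is the GP with mean and covariance
\begin{equation}\label{eq:post}
  k(X,x)^\top\Ks^{-1}Y,\qquad k(x,x')-k(X,x)^\top\Ks^{-1}k(X,x'),
\end{equation}
where $k(X,x)=(k(X_i,x))_{i\le n}$, $K=(k(X_i,X_j))_{i,j\le n}$ and
$\Ks=K+\sigma^2I$. Inverting $\Ks$ takes $O(n^3)$ operations. Large scale
software such as \texttt{GPyTorch} \cite{Gar18} therefore runs $m$ steps of the
conjugate gradient (CG) or Lanczos iteration, at cost $O(mn^2)$. The computation
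aware GPs of \cite{Wen22} turn these iterations into approximate posterior
distributions. The statistical question is how large $m$ has to be.

For variational approximations built from exact eigenvectors, the rank should be
of the order of the effective dimension $m_n$, which is roughly the number of
kernel eigenvalues above $1/n$, see \cite{NSZ22,NSZ23}. Related upper and lower
bounds in Kullback-Leibler divergence are given in \cite{BRW20}, and banded
approximations are studied in \cite{KSS26}. For CG and Lanczos posteriors, the
best contraction result we know of is due to Stankewitz and Szab\'o \cite{SS24}.
It guarantees Hellinger contraction after $m_n\log n$ iterations, and its
authors remark that the logarithm can be replaced by a more slowly growing
factor. The proof transfers gaps between population eigenvalues to $K$ by the
perturbation theory of \cite{JW23}. It thus needs simple population eigenvalues,
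moment bounds for the eigenfunctions and $m_n\ll\sqrt n$, which means smoothness
above $d/2$. As noted in \cite{SS24}, it does not cover the Mat\'ern and squared
exponential kernels used in the simulations there.

Some control of gaps is unavoidable, since a Krylov space generated by one
vector contains at most one direction from each eigenspace. Meyer, Musco and
Musco \cite{MMM24} show that, at fixed accuracy,
$O(r\log(1/g_{\min})+\log n)$ iterations give a nearly optimal approximation of
rank $r$, where $g_{\min}$ is the smallest relative gap among the top $r$
eigenvalues. They create gaps by adding a random perturbation to the matrix.
Spacing estimates are available for matrices with independent entries
\cite{NTV17} and for random Schr\"odinger operators \cite{DE21}, but these do
not apply to $K$.

This paper improves the theorem of \cite{SS24} in three ways, without changing
the algorithms.
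\begin{enumerate}[label=(\roman*)]
\item Under its hypotheses, $Cm_n$ iterations suffice, and contraction holds in
the stronger $L^2(G)$-norm.
\item For a design density on $[0,1]^d$ and a Mat\'ern or smooth kernel, we
remove the assumptions of simplicity and convexity, the moment bounds and the
restriction $m_n\ll\sqrt n$. The new ingredient is a polynomial lower bound for
the eigenvalue gaps of $K$ that uses no population gaps.
\item For the Mat\'ern and squared exponential priors, we obtain matching
necessary and sufficient iteration numbers. In the second case they match in the
leading constant.
\end{enumerate}
Our contribution concerns the iteration numbers and not the rates of the exact
posterior. To work in $L^2(G)$, we compare empirical and population norms as in
kernel ridge regression \cite{CDV07}. See \cite{NSZ23,Ros25} for such arguments
in posterior contraction.

Sections \ref{sec:alg} and \ref{sec:contr} describe the algorithms and the
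earlier theorem. Section \ref{sec:main} contains our general results and Section
\ref{sec:ex} their applications. Section \ref{sec:tech} explains the main steps
of the analysis. The remaining proofs are in Appendices \ref{app:main} to
\ref{app:comp}.

\medskip
\noindent\textbf{Notation.}
Constants $c,C$ and those implied by $\lesssim$ and $\asymp$ do not depend on
$n$. Assumptions and estimates are understood for large $n$, and ``w.h.p.'' means
with probability tending to one. We write $\|\cdot\|_p$ for the norm of $L^p(G)$,
$\|\cdot\|_{L^2}$ for that of $L^2(\R^d)$, $\|\cdot\|$ for Euclidean and operator
norms, and $\preceq$ for the Loewner order. The symbol $\partial^r$ stands for
any partial derivative of order $r$. Finally,
$\widehat f(\xi)=\int f(x)e^{-2\pi\mathrm i\xi\cdot x}dx$ and
$\langle\xi\rangle=(1+|\xi|^2)^{1/2}$.

\section{Approximate posteriors from probabilistic numerics}\label{sec:alg}

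The scheme of \cite{Wen22} takes search directions, or \emph{actions},
$s_1,\dots,s_m\in\R^n$, which may depend on the data. Its output $\Psi_m$ is the
GP obtained from \eqref{eq:post} by substituting
\begin{equation}\label{eq:Cm}
  C_m=V(V^\top\Ks V)^{-1}V^\top
\end{equation}
for $\Ks^{-1}$, where the columns of $V$ are a basis of
$\vspan\{s_1,\dots,s_m\}$. Only this span matters.

The Lanczos posterior (LGP) uses the Ritz vectors of the Krylov space
\[
  \mathcal K_m=\vspan\{v_0,Kv_0,\dots,K^{m-1}v_0\}
\]
as actions, where $v_0=Y$, or $v_0=Z\sim N(0,I)$ independently of the data. The
CG posterior (CGGP) uses the CG directions for the system $\Ks w=Y$. These span
$\mathcal K_m$ with $v_0=Y$, so CGGP is a special case of LGP \cite{SS24}. We
therefore study \eqref{eq:Cm} with $V$ a basis of $\mathcal K_m$ and
$v_0\in\{Y,Z\}$. This includes early termination, where $\dim\mathcal K_m<m$. As
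in \cite{SS24}, arithmetic is exact.

\section{Approximate posterior contraction}\label{sec:contr}

Let the data follow \eqref{eq:model} with $f=f_0\in L^2(G)$. We keep $f_0$, $G$
and $\sigma$ fixed, while $k$ may depend on $n$. Throughout, $k$ has a Mercer
expansion $k(x,x')=\sum_j\lambda_j\phi_j(x)\phi_j(x')$. Here
$\lambda_1\ge\lambda_2\ge\dots$, the $\phi_j$ are orthonormal in $L^2(G)$, and
the nonzero $\sqrt{\lambda_j}\phi_j$ form an orthonormal basis of the
reproducing kernel Hilbert space $\HH$. We assume $\sum_j\lambda_j\le n^a$ for a
constant $a>0$ and put $N(t)=\#\{j:\lambda_j\ge t\}$. The eigenvalues of $K$ are
$\mu_1\ge\dots\ge\mu_n$, with orthonormal eigenvectors $u_j$, and
$\widehat\lambda_j=\mu_j/n$.

For a deterministic sequence $m=m(n)$, we say that $\Psi_m$ contracts at rate
$\varepsilon_n$ in a metric $d_0$ if
$\Psi_m\{d_0(f,f_0)\ge M_n\varepsilon_n\}\to0$ in probability whenever
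$M_n\to\infty$. The Hellinger distance between the laws of one observation
satisfies
\begin{equation}\label{eq:hell}
  \dH(f,f_0)^2=2\int\big(1-e^{-(f-f_0)^2/(8\sigma^2)}\big)\,dG
  \le\frac{\|f-f_0\|_2^2}{4\sigma^2}.
\end{equation}
We will bound the posterior risk
\[
  \mathcal R_m=\int\|f-f_0\|_2^2\,\Psi_m(df).
\]
By Markov's inequality, $\mathcal R_m=O_P(\varepsilon_n^2)$ implies contraction
at rate $\varepsilon_n$ in both $\|\cdot\|_2$ and $\dH$. The rate is specified by
a bias-variance condition.

\begin{itemize}
\item[(A1)] \textbf{(Rate):} We have $n\varepsilon_n^2\ge1$, and for some
$h=h_n\in\HH$,
\[
  n\|h-f_0\|_2^2+\|h\|_\HH^2+\sum_j(n\lambda_j\wedge1)\lesssim n\varepsilon_n^2.
\]
\end{itemize}
It follows from the usual concentration function inequality \eqref{eq:cfun}
below, see Appendix \ref{app:comp}. For comparison, we recall the result to be
improved.

\begin{theorem}[{\cite[Theorem 4.2]{SS24}}]\label{thm:SS}
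Fix a kernel whose eigenvalues are simple and equal to $\lambda(j)$ for a convex
function $\lambda$ with $\lambda(Cj)\le\lambda(j)/2$ and
$\lambda(j)\ge e^{-cj}$. Suppose that $\sup_j\|\phi_j\|_p<\infty$ for some $p>4$,
that $f_0$ is bounded, and that
\begin{equation}\label{eq:cfun}
  \inf_{h\in\HH:\|h-f_0\|_2\le\varepsilon_n}\|h\|_\HH^2
  -\log\PP\{\|F\|_2<\varepsilon_n\}\lesssim n\varepsilon_n^2
\end{equation}
for the prior process $F$, with $\varepsilon_n\to0$ and
$n\varepsilon_n^2\to\infty$. Let $m_n$ satisfy
$\sum_{j>m_n}\lambda_j\lesssim\varepsilon_n^2$,
$\E\widehat\lambda_{m_n+1}\lesssim1/n$ and, for a large $C'$,
\[
  C'\log n\le m_n
  =o\Big(\frac{\sqrt n}{\log n}\wedge n^{(p-4)/8}(\log n)^{p/8-1}\Big).
\]
Then LGP and CGGP with $m=m_n\log n$ contract at rate $\varepsilon_n$ in $\dH$.
\end{theorem}

\section{Main results}\label{sec:main}

Let $m_n$ be positive integers. We consider two alternative sources of
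eigenvalue gaps. The first is the population spectrum.

\begin{itemize}
\item[(A2)] \textbf{(Gap):} There are $L\ge1$ and $p>4$ such that
$\sup_j\|\phi_j\|_p\le L$, $\lambda_{m_n+1}\le L/n$,
$\lambda_j-\lambda_{j+1}\ge\lambda_j/(Lm_n)$ for $j\le m_n$, and
\[
  m_n\log n+n\sum_{j>m_n}\lambda_j=o(n^q),\qquad
  q=\frac12\wedge\frac{p-2}{p+2}.
\]
\end{itemize}
The second is the design. The corresponding assumption involves neither
eigenvalues nor eigenfunctions.

\begin{itemize}
\item[(A3)] \textbf{(Geo):} $\mathfrak X=[0,1]^d$, and $G$ has a density $g$
bounded away from zero and infinity. The kernel is of one of the following types.
\begin{enumerate}[label=(\roman*)]
\item \emph{Mat\'ern:} $k(x,x')=\kappa(x-x')$ with
$\hk(\xi)=c_1(c_2+|\xi|^2)^{-\alpha-d/2}$ and fixed $\alpha,c_1,c_2>0$.
\item \emph{Smooth:} $k$ is a $C^\infty$ kernel on a neighbourhood of
$\mathfrak X$, and $|\partial^rk|\le C_rn^ab_n^{-r}$ on $\mathfrak X^2$ for all
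$r\ge0$, where $n^{-1/d+c}\le b_n\le1$ for some $c>0$.
\end{enumerate}
\end{itemize}
Type (ii) includes every fixed $C^\infty$ kernel, stationary or not. It allows
length scales almost as small as the spacing $n^{-1/d}$ of the design.

To avoid a logarithmic factor under (Geo), we need that a narrow window contains
only a small fraction of the relevant eigenvalues. For $\theta\ge1$, let
\[
  w_\theta(s)=\sup_{t\ge\theta/(3n)}\#\{j:t\le\lambda_j\le e^st\}.
\]
\begin{itemize}
\item[(A4)] \textbf{(NCl):} There are $\theta,L\ge1$ and $\gamma>0$ such that
$w_\theta(s)\le Lm_n(s\wedge1)^\gamma$ for all $s\ge n^{-\gamma}$.
\end{itemize}
This condition permits multiplicities that grow polynomially in $n$.

\begin{theorem}[Contraction rates for LGP and CGGP]\label{thm:main}
Assume {\normalfont(Rate)}. In each of the following cases, there is a constant
$C$ for which LGP and CGGP satisfy $\mathcal R_m=O_P(\varepsilon_n^2)$:
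\begin{enumerate}[label=\normalfont(\alph*)]
\item {\normalfont(Gap)} holds and $m\ge C(m_n+\log n)$;
\item {\normalfont(Geo)} holds, $\lambda_{m_n+1}\lesssim1/n$ and
$m\ge Cm_n\log n$;
\item {\normalfont(Geo)} and {\normalfont(NCl)} hold and $m\ge C(m_n+\log n)$.
\end{enumerate}
In {\normalfont(c)}, the constant $C$ does not depend on $\theta$.
\end{theorem}

Part (a) contains Theorem \ref{thm:SS} and removes its logarithmic factor.

\begin{corollary}[No additional factor]\label{cor:SS}
The hypotheses of Theorem \ref{thm:SS} imply {\normalfont(Rate)} and
{\normalfont(Gap)}. Under them, $\mathcal R_m=O_P(\varepsilon_n^2)$ whenever
$m\ge Cm_n$.
\end{corollary}

The converse below holds for arbitrary actions. It is a rank argument, in the
spirit of the lower bounds for variational posteriors in \cite{BRW20,NSZ23}.

\begin{theorem}[Lower bound for all actions]\label{thm:lower}
For all data, any $m$ actions, any $f_0$ and any $\delta\in(0,1)$,
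\[
  \Psi_m\Big\{\|f-f_0\|_2^2<\frac{\delta^2}{2}\sum_{j>m}\lambda_j\Big\}
  \le2\delta.
\]
If $\sup_xk(x,x)\lesssim1$, the same holds with $C\dH(f,f_0)^2$ in place of
$\|f-f_0\|_2^2$. In particular, contraction at rate $\varepsilon_n$ in the
respective metric fails if $\varepsilon_n^{-2}\sum_{j>m}\lambda_j$ is unbounded.
\end{theorem}

\begin{remark}[Inconsistency example]
Assumption (Geo) cannot be deleted from part (b). Let $G$ be uniform, divide the
cube into $J\asymp n^{d/(2\beta+d)}$ congruent cubes, and let $k(x,x')$ indicate
that $x$ and $x'$ lie in the same cell. The nonzero eigenvalues are
$\lambda_1=\dots=\lambda_J=1/J$. If $f_0$ is $\beta$-H\"older with
$\beta<1\wedge(d/2)$, cell averages show that (Rate) holds with
$\varepsilon_n=n^{-\beta/(2\beta+d)}$. However, the nonzero eigenvalues of $K$
are the cell counts. These are integers with sum $n$, so at most $\sqrt{2n}$ of
them are distinct. Hence $\dim\mathcal K_m\le\sqrt{2n}+1=o(J)$. By Theorem
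\ref{thm:lower}, LGP and CGGP are inconsistent for \emph{every} choice of $m$.
\end{remark}

\section{Examples}\label{sec:ex}

In the first two examples, $G$ has a positive H\"older continuous density on
$[0,1]^d$, with any H\"older exponent. We write $H^\beta$ for the restrictions to
the cube of functions with
$\int\langle\xi\rangle^{2\beta}|\widehat f|^2<\infty$. The minimax rate over
balls in this space is $n^{-\beta/(2\beta+d)}$. The proofs are in Appendix
\ref{app:ex}.

\subsection{Mat\'ern covariance kernel}

\begin{corollary}[Mat\'ern kernel]\label{cor:mat}
Let $d\ge1$ and $\alpha>0$, let $k$ be a Mat\'ern kernel of regularity $\alpha$,
and let $f_0\in H^\alpha$. Then LGP and CGGP contract at rate
$n^{-\alpha/(2\alpha+d)}$, in $\|\cdot\|_2$ or in $\dH$, if and only if
\[
  \liminf_{n\to\infty}\frac{m}{n^{d/(2\alpha+d)}}>0.
\]
This condition is also necessary for every other choice of actions.
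\end{corollary}

\subsection{Squared exponential covariance kernel}

\begin{corollary}[Squared exponential kernel]\label{cor:se}
Let $d\ge1$, $\beta>0$, $f_0\in H^\beta$ and $k(x,x')=\exp(-|x-x'|^2/b_n^2)$ with
$b_n=n^{-1/(2\beta+d)}\sqrt{\log n}$. Put
\[
  c_*=\frac{1}{\Gamma(1+d/2)}\Big(\frac{2\beta}{\pi(2\beta+d)}\Big)^{d/2}.
\]
\begin{enumerate}[label=\normalfont(\roman*)]
\item If $\liminf m/n^{d/(2\beta+d)}>c_*$, then LGP and CGGP contract at rate
$n^{-\beta/(2\beta+d)}$ in $\|\cdot\|_2$ and in $\dH$.
\item If $\liminf m/n^{d/(2\beta+d)}<c_*$, then no choice of $m$ actions achieves
this rate in either metric.
\end{enumerate}
\end{corollary}

To first order, one CG step is therefore worth as much as one exact eigenvector
of $K$. The threshold depends neither on the design density nor on $\sigma$.

\subsection{Random series priors}

These are the optimally scaled priors of \cite[Section 5]{SS24}. Let $(\phi_j)$
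be an orthonormal basis of $L^2(G)$, let $\bar m\asymp n^{d/(2\beta+d)}$, and take
\begin{equation}\label{eq:series}
  \lambda_j=n^{-1}(\bar m/j)^{1+2\alpha/d}\ \text{ with }\ \beta\le\alpha+d/2,
  \qquad\text{or}\qquad \lambda_j=n^{-(j/\bar m)^{1/d}}.
\end{equation}

\begin{corollary}[Polynomial and exponential decay]\label{cor:series}
Let $\beta>d/2$ and $\sum_jj^{2\beta/d}\langle f_0,\phi_j\rangle^2<\infty$, and
suppose that $\sup_j\|\phi_j\|_p<\infty$ for some $p>4\vee(2+2d/\beta)$. For both
priors in \eqref{eq:series}, LGP and CGGP with $m\ge Cn^{d/(2\beta+d)}$ contract
at rate $n^{-\beta/(2\beta+d)}$ in $\|\cdot\|_2$.
\end{corollary}

\section{Technical analysis}\label{sec:tech}

\subsection{Contraction via a sum of logarithmic gaps}

We never approximate individual Ritz pairs. It is enough that the leading
eigenvectors are close to $\mathcal K_m$. The number of iterations this takes is
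controlled by
\begin{equation}\label{eq:D}
  D_\theta=\max_{i:\,\mu_i>\theta}\ \sum_{j\ne i:\,\mu_j>\mu_i/2}
  \log_2\frac{2\mu_j}{|\mu_i-\mu_j|}\in[0,\infty],
\end{equation}
where an empty maximum is zero. Each summand is at least one. The next lemma is a
simple form of the classical polynomial argument \cite{Saa80}. The role of such
logarithmic sums in Krylov methods is well known, see \cite{BK01}.

\begin{lemma}[Distance to the Krylov space]\label{lem:kry}
If $m\ge D_\theta+1$ and $\mu_i>\theta$, then
\[
  \dist(u_i,\mathcal K_m)\le2^{D_\theta-m+1}\,
  \frac{\|v_0\|}{|\langle v_0,u_i\rangle|}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal J$ be the set of indices in the $i$-th sum in \eqref{eq:D}, so that
$|\mathcal J|\le m-1$. The polynomial
\[
  P(x)=\Big(\frac{x}{\mu_i}\Big)^{m-1-|\mathcal J|}
  \prod_{j\in\mathcal J}\frac{x-\mu_j}{\mu_i-\mu_j}
\]
equals one at $\mu_i$, vanishes at the other eigenvalues above $\mu_i/2$, and is
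bounded by $2^{D_\theta-m+1}$ on $[0,\mu_i/2]$. Compare $u_i$ with
$P(K)v_0/\langle v_0,u_i\rangle\in\mathcal K_m$.
\end{proof}

Let $S:\HH\to\R^n$ be evaluation at the design, so that $K=SS^*$. The operators
$\widehat\Sigma=S^*S/n$ and $\Sigma=\E\widehat\Sigma$ on $\HH$ have eigenvalues
$\widehat\lambda_j$ and $\lambda_j$, padded with zeros if necessary. Moreover,
$\langle f,\Sigma f\rangle_\HH=\|f\|_2^2$.

\begin{proposition}[Risk bound]\label{prp:risk}
Assume {\normalfont(Rate)} and fix $\theta\ge1$. Suppose that w.h.p.
\begin{equation}\label{eq:norm}
  n\Sigma\preceq2n\widehat\Sigma+I
\end{equation}
and $m\ge D_\theta+(a+6)\log_2n$. Then LGP and CGGP satisfy
$\mathcal R_m=O_P(\varepsilon_n^2)$.
\end{proposition}

\subsection{Eigenvalue gaps created by the design}

Under (Geo), population eigenvalues may coincide, or lie closer together than the
sampling error. Even the finiteness of $D_\theta$ then needs a new argument. We
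move one coordinate of one design point, and use that the sum of the $i$ largest
eigenvalues is convex in the matrix. If the $i$-th gap is small and the motion
splits the two eigenvalues, this sum nearly has a kink. A convex function with
bounded slope can do so only on a small set.

\begin{lemma}[Small gaps along a curve]\label{lem:convex}
Let $H$ be a $C^2$ map from a closed interval $\mathcal I\subset[0,1]$ to the
symmetric $n\times n$ matrices, such that $H'$ and $H''$ have trace norm at most
$B$. Fix $i<n$ and $\eta,\tau>0$. Let $E$ be the set of $t\in\mathcal I$ with the
following two properties:
\begin{enumerate}[label=\normalfont(\roman*)]
\item the ordered eigenvalues of $H(t)$ satisfy $\mu_i(t)-\mu_{i+1}(t)\le\eta$;
\item for some corresponding orthonormal eigenbasis, there are unit vectors
$v_\pm\in\vspan\{u_i,u_{i+1}\}$ with
$v_+^\top H'(t)v_+-v_-^\top H'(t)v_-\ge\tau$.
\end{enumerate}
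Then $E$ has Lebesgue measure $|E|\le40B\eta/\tau^2$.
\end{lemma}

\begin{proof}
The set $E$ is closed by compactness, and it is empty unless $\tau\le2B$. For an
orthogonal projection $P$ of rank $i$, the function
$s_P(t)=\tr(PH(t))+Bt^2/2$ is convex with slopes in $[-B,2B]$. By Ky Fan's
principle, so is
\[
  s(t):=\sum_{j\le i}\mu_j(t)+Bt^2/2=\max_Ps_P(t).
\]
Put $\delta=4\eta/\tau$, and let $t\in E$ with $t\pm\delta\in\mathcal I$. Let
$P_\pm$ project onto $\vspan\{u_1,\dots,u_{i-1},v_\pm\}$. Then
$s_{P_\pm}(t)\ge s(t)-\eta$ by (i), and hence
$s(t\pm\delta)\ge s(t)-\eta\pm\delta s_{P_\pm}'(t)$. By (ii),
\[
  s(t+\delta)+s(t-\delta)-2s(t)\ge\delta\tau-2\eta=2\eta.
\]
The left-hand side is nonnegative wherever it is defined. Its integral is at most
$3B\delta^2$, because the slope of $s$ increases by at most $3B$. Therefore
$|E|\le2\delta+3B\delta^2/(2\eta)\le40B\eta/\tau^2$.
\end{proof}

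Write $\partial_{l,c}$ for the derivative with respect to the $c$-th coordinate
of $X_l$. The matrix $\partial_{l,c}K$ vanishes outside row and column $l$. Its
quadratic form therefore vanishes at some unit vector of \emph{every} plane. For
property (ii), it is thus enough that the form is not too small at one of the two
eigenvectors.

\begin{lemma}[Eigenvalues move with the design]\label{lem:move}
Under {\normalfont(Geo)}, the following holds w.h.p. Among any two orthonormal
eigenvectors of $K$ with eigenvalues at least $1/2$, there is one, say $u$, with
$\max_{l,c}|u^\top(\partial_{l,c}K)u|\ge n^{-2}$.
\end{lemma}

\begin{proposition}[Polynomial gaps]\label{prp:gap}
Under {\normalfont(Geo)}, there is a constant $a'$ such that w.h.p.\
$\mu_i-\mu_{i+1}\ge n^{-a'}$ for all $i$ with $\mu_{i+1}\ge1/2$.
\end{proposition}

\subsection{Bounds for the sum of logarithmic gaps}

Polynomial gaps make each summand in \eqref{eq:D} at most $C\log n$. The
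logarithm disappears when only few summands are that large.

\begin{proposition}[Bounds for $D_\theta$]\label{prp:D}
\
\begin{enumerate}[label=\normalfont(\roman*)]
\item Under {\normalfont(Gap)}, w.h.p.\ \eqref{eq:norm} holds and
$D_{8L}\le Cm_n$.
\item Under {\normalfont(Geo)}, there is $\gamma_0>0$ with the following
property. For fixed $\theta\ge1$ and $\gamma\in(0,\gamma_0]$, and with
$\delta=n^{-\gamma}$, w.h.p.\ \eqref{eq:norm} holds and
\begin{equation}\label{eq:Dbound}
  D_\theta\le N\Big(\frac{\theta}{3n}\Big)+C\,w_\theta(12\delta)\log n
  +2\int_\delta^\infty\frac{w_\theta(12s)}{s(1+s)}\,ds.
\end{equation}
\end{enumerate}
\end{proposition}

The first term in \eqref{eq:Dbound} has coefficient one. This gives the sharp
constant in Corollary \ref{cor:se}.

\appendix

\section{Proofs of main results}\label{app:main}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We combine Propositions \ref{prp:risk} and \ref{prp:D}. Part (a) is immediate.
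For (b), choose $\theta$ with $\lambda_{m_n+1}<\theta/(3n)$. Then
$w_\theta\le N(\theta/(3n))\le m_n$, and \eqref{eq:Dbound} gives
$D_\theta\lesssim m_n\log n$. For (c), we may decrease $\gamma$ in (NCl) so that
$\gamma\le\gamma_0$. The three terms in \eqref{eq:Dbound} are then at most
$Lm_n$, $o(m_n)$ and $C_\gamma Lm_n$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $v(x)$ be the variance of $f(x)$ under $\Psi_m$. The operator $S^*C_mS$ has
rank at most $m$, and $0\preceq S^*C_mS\preceq S^*\Ks^{-1}S\preceq I$. By Ky
Fan's principle,
\[
  \int v\,dG=\tr\Sigma(I-S^*C_mS)\ge\sum_{j>m}\lambda_j.
\]
We may assume that the right-hand side is positive. Wherever $v(x)>0$, the bound
on the Gaussian density gives
$\Psi_m\{|f(x)-f_0(x)|\le\delta\sqrt{v(x)}\}\le\delta$. By Fubini's theorem and
Markov's inequality, with $\Psi_m$-probability at least $1-2\delta$ the set where
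$|f-f_0|>\delta\sqrt v$ carries at least half of the measure $v\,dG$. On this
event,
\[
  \int\big((f-f_0)^2\wedge v\big)\,dG\ge\frac{\delta^2}{2}\sum_{j>m}\lambda_j.
\]
The left-hand side is at most $\|f-f_0\|_2^2$. If $v(x)\le k(x,x)\lesssim1$, it
is also at most $C\dH(f,f_0)^2$ by \eqref{eq:hell}. For the last assertion, let
$\delta\to0$ slowly along a subsequence on which
$\varepsilon_n^{-2}\sum_{j>m}\lambda_j\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:risk}]
\textbf{Step 1: Decomposition.}
Put $T=S^*S+\sigma^2I$, $z=\Ks^{-1/2}Y$ and $\mathbf f_0=(f_0(X_i))_{i\le n}$. Let
$Q$ be the orthogonal projection onto $(\Ks^{1/2}\mathcal K_m)^\perp$. By
\eqref{eq:Cm}, $\Ks^{-1}-C_m=\Ks^{-1/2}Q\Ks^{-1/2}$. With $h$ from (Rate),
\begin{align*}
  \mathcal R_m&=\|S^*C_mY-f_0\|_2^2+\tr\Sigma(I-S^*C_mS),\\
  S^*C_mY-h&=T^{-1}S^*(\mathbf f_0-Sh+e)-\sigma^2T^{-1}h-S^*\Ks^{-1/2}Qz,\\
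  I-S^*C_mS&=\sigma^2T^{-1}+S^*\Ks^{-1/2}Q\Ks^{-1/2}S.
\end{align*}
On the event \eqref{eq:norm}, we have $n\Sigma+I\preceq CT$. Hence
$n\|f\|_2^2\lesssim\langle f,Tf\rangle_\HH$ for $f\in\HH$, and
$n\tr\Sigma T^{-1}\lesssim\sum_j(n\lambda_j\wedge1)$. Using $STS^*=K\Ks$ and
$ST^{-1}S^*=K\Ks^{-1}$, we obtain
\begin{equation}\label{eq:dec}
  n\mathcal R_m\lesssim n\varepsilon_n^2+\|\mathbf f_0-Sh\|^2
  +\sum_j(\mu_j\wedge1)\langle e,u_j\rangle^2+\tr(QK)+\|K^{1/2}Qz\|^2.
\end{equation}
The second term has expectation $n\|f_0-h\|_2^2$. Ky Fan's principle gives
$\sum_{j>l}\mu_j\le\sum_{j>l}\lambda_j\sum_i\phi_j(X_i)^2$ for all $l\ge0$. With
$l=N(1/n)$, this yields
\begin{equation}\label{eq:eff}
  \E\sum_j(\mu_j\wedge1)\le\sum_j(n\lambda_j\wedge1)\lesssim n\varepsilon_n^2.
\end{equation}
So the first three terms in \eqref{eq:dec} are $O_P(n\varepsilon_n^2)$. We also
record that
\begin{equation}\label{eq:signal}
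  \|\Ks^{-1/2}\mathbf f_0\|^2
  \le2\|h\|_\HH^2+2\sigma^{-2}\|\mathbf f_0-Sh\|^2=O_P(n\varepsilon_n^2).
\end{equation}

\textbf{Step 2: Covariance term.}
Given $X$, each $\langle v_0,u_j\rangle$ is Gaussian with variance $\sigma^2$ or
$1$. A union bound and Markov's inequality show that w.h.p.
\[
  \min_j|\langle v_0,u_j\rangle|\ge n^{-2},\qquad\|v_0\|\le n,\qquad
  \|\Ks\|\le n^{a+2}.
\]
We work on this event and on the event in the statement. Let
$J=\#\{j:\mu_j>\theta\}$, so that $J\le D_\theta+1\le m-1$. For $j\le J$, Lemma
\ref{lem:kry} gives $\dist(u_j,\mathcal K_m)\le2n^{-a-3}$. As $Q\Ks^{1/2}$
vanishes on $\mathcal K_m$,
\[
  \sum_{j\le J}\mu_j\|Qu_j\|^2\le\sum_{j\le J}\|Q\Ks^{1/2}u_j\|^2
  \le n\cdot n^{a+2}\cdot4n^{-2a-6}\le1.
\]
Together with \eqref{eq:eff}, this shows that
\begin{equation}\label{eq:QK}
  \|QKQ\|\le1+\theta,\qquad
  \tr(QK)\le1+\theta\sum_j(\mu_j\wedge1)=O_P(n\varepsilon_n^2).
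\end{equation}

\textbf{Step 3: Mean term.}
If $v_0=Z$, then $Q$ and the events above depend only on $(X,Z)$. On these
events,
\[
  \E\big[\|K^{1/2}Qz\|^2\mid X,Z\big]
  \le(1+\theta)\|\Ks^{-1/2}\mathbf f_0\|^2+\tr(QK)=O_P(n\varepsilon_n^2),
\]
and we conclude by the conditional Markov inequality.

If $v_0=Y$, then $z-P(\Ks)z\in\Ks^{1/2}\mathcal K_m$ for each polynomial $P$ of
degree at most $m$ with $P(0)=1$. Thus $\|Qz\|\le\|P(\Ks)z\|$. Take
\[
  P(x)=\Big(1-\frac{x}{\sigma^2}\Big)
  \prod_{j\le J}\Big(1-\frac{x}{\mu_j+\sigma^2}\Big).
\]
Then $P(\mu_j+\sigma^2)=0$ for $j\le J$, and
$|P(\mu_j+\sigma^2)|\le\mu_j/\sigma^2\le\theta/\sigma^2$ for $j>J$. By
\eqref{eq:signal} and \eqref{eq:QK},
\[
  \|K^{1/2}Qz\|^2\le(1+\theta)\|Qz\|^2
  \lesssim\|\Ks^{-1/2}\mathbf f_0\|^2+\sum_j(\mu_j\wedge1)\langle e,u_j\rangle^2
  =O_P(n\varepsilon_n^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:gap}]
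Since $g$ is bounded, w.h.p.\ all design points are at least $n^{-3}$ apart. Fix
$l$ and $c$, and regard $K$ as a function $H(t)$ of the $c$-th coordinate $t$ of
$X_l$, all other coordinates being fixed. The $t\in[0,1]$ for which $X_l$ has
distance at least $n^{-3}$ from the other points form at most $n$ closed
intervals. On these, $H'$ and $H''$ have trace norm at most $B=n^{a_1}$ for a
constant $a_1$. This follows from (Geo)(ii) in the smooth case, and from
\eqref{eq:matder} below in the Mat\'ern case, where the diagonal of $K$ is
constant.

Suppose that the points are separated in this way, that the event of Lemma
\ref{lem:move} occurs, and that $\mu_i-\mu_{i+1}\le\eta$ with $\mu_{i+1}\ge1/2$.
For some $l,c$, the quadratic form of $\partial_{l,c}K$ has absolute value at
least $\tau=n^{-2}$ at $u_i$ or $u_{i+1}$. It vanishes at any unit vector of
$\vspan\{u_i,u_{i+1}\}$ whose $l$-th entry is zero. So the $c$-th coordinate of
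$X_l$ lies in one of the sets $E$ of Lemma \ref{lem:convex}. We apply Fubini's
theorem and sum over $i$, $l$, $c$ and the intervals. The probability of this
situation is then at most $40\|g\|_\infty dn^3B\eta/\tau^2$, which tends to zero
for $\eta=n^{-a_1-8}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prp:D}]
We use repeatedly that
\begin{equation}\label{eq:elem}
  \frac{x\vee y}{|x-y|}\le1+\frac1{|\log(x/y)|},\qquad x,y>0.
\end{equation}
Further, suppose that $z\ne0$ is not an eigenvalue of $\Sigma$, that $\delta<1$,
and that
\begin{equation}\label{eq:rel}
  \big\||\Sigma-z|^{-1/2}(\widehat\Sigma-\Sigma)|\Sigma-z|^{-1/2}\big\|\le\delta.
\end{equation}
Then $\Sigma-\delta|\Sigma-z|\preceq\widehat\Sigma\preceq\Sigma+\delta|\Sigma-z|$.
Since $\lambda\mapsto\lambda\pm\delta|\lambda-z|$ is increasing, the min-max
principle gives
\begin{equation}\label{eq:relev}
  |\widehat\lambda_l-\lambda_l|\le\delta|\lambda_l-z|\qquad\text{for all }l.
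\end{equation}
For $z=-1/n$ and $\delta\le1/2$, we also obtain \eqref{eq:norm}. Weighted
perturbations of this kind are familiar from \cite{CMS07,JW23}. In the eigenbasis
of $\Sigma$, the operator in \eqref{eq:rel} is $n^{-1}\sum_iZ_i$, where
\[
  Z_i=\Xi_i\otimes\Xi_i-\E\,\Xi_i\otimes\Xi_i,\qquad
  \Xi_i=\big(\sqrt{\omega_l}\,\phi_l(X_i)\big)_l,\qquad
  \omega_l=\frac{\lambda_l}{|\lambda_l-z|}.
\]

\textbf{Step 1: Concentration under (Gap).}
Let $J=\#\{j:\lambda_j>2L/n\}\le m_n$. Put $z_0=-1/n$ and
$z_j=(\lambda_j+\lambda_{j+1})/2$ for $1\le j\le J$. We claim that w.h.p.\
\eqref{eq:rel} holds with $\delta=1/2$ at all these points.

By (Gap), $\lambda_{l'}\le\lambda_le^{-(l'-l)/(Lm_n)}$ for $l<l'\le m_n+1$. For
$j\ge1$, the distance $|\lambda_l-z_j|$ is at least
$(\lambda_l-\lambda_{j+1})/2$ if $l\le j$, and at least $(\lambda_j-\lambda_l)/2$
if $l>j$. By \eqref{eq:elem}, the weights at $z=z_j$ satisfy
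\[
  \omega_l\lesssim\frac{m_n}{1+|l-j|}\quad(l\le m_n),\qquad
  \omega_l\le2n\lambda_l\le2L\quad(l>m_n).
\]
These bounds are immediate for $j=0$. Hence
$\sum_l\omega_l\lesssim r_n:=m_n\log n+n\sum_{l>m_n}\lambda_l=o(n^q)$. Minkowski's
inequality gives $\E\|\Xi_1\|^p\lesssim r_n^{p/2}$. Bounding the operator norm by
the Hilbert-Schmidt norm, we get
$\E\|\sum_iZ_i\|\le(n\E\|\Xi_1\|^4)^{1/2}\lesssim\sqrt n\,r_n=o(n)$.

Next, put $M=\sqrt n/\log n$, $\vartheta=p/(2p-4)<1$ and
$A=(\log n)^{\vartheta/(1-\vartheta)}$. For a unit vector $u$, write
$\langle u,\Xi_1\rangle=W_1+W_2$, where $W_1$ collects the indices $l\le m_n$ with
$|l-j|\le A$. Their weights sum to $O(M\log\log n)$, so
$\|W_1\|_4^2\lesssim M\log\log n$. All other weights are $O(M/A)$, so
$\|W_2\|_2^2\lesssim M/A$ by orthonormality. Also
$\|W_2\|_p^2\lesssim r_n\le M\log n$. As $1/4=(1-\vartheta)/2+\vartheta/p$,
H\"older's inequality gives $\|W_2\|_4^2\lesssim M$. Thus
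\[
  \sup_{\|u\|=1}\E\langle u,\Xi_1\rangle^4\lesssim M^2(\log\log n)^2.
\]
We apply Lemma \ref{lem:conc}(i) in the space of compact self-adjoint operators,
with $t=n/4$ and $s=p/2$. Its dual unit ball is the closed convex hull of the
functionals $\pm\langle u,\cdot\,u\rangle$, so the last display bounds
$\Lambda/n$. After a union bound over $j$, the probability that the claim fails
is at most
\[
  2m_n\exp\Big(-\frac{c\log^2n}{(\log\log n)^2}\Big)+Cm_nn(r_n/n)^{p/2}.
\]
This tends to zero because $m_n\le r_n=o(n^{(p-2)/(p+2)})$.

\textbf{Step 2: Proof of (i).}
At $z_0$, \eqref{eq:relev} gives $\mu_{J+1}\le3L+1/2\le4L$. So only indices up to
$J$ occur in $D_{8L}$. At $z_j$, it shows that $\widehat\lambda_j$ and
$\widehat\lambda_{j+1}$ are within $(\lambda_j-\lambda_{j+1})/4$ of $\lambda_j$
and $\lambda_{j+1}$. Hence
$\widehat\lambda_j-\widehat\lambda_{j+1}\ge\widehat\lambda_j/(3Lm_n)$, and
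$|\log(\mu_i/\mu_j)|\ge|i-j|/(3Lm_n)$ for $i,j\le J$. By \eqref{eq:elem} and
$l!\ge(l/e)^l$,
\[
  D_{8L}\le2\sum_{l=1}^{m_n}\log_2\frac{8Lm_n}{l}\le2m_n\log_2(8eL).
\]

\textbf{Step 3: Proof of (ii).}
Take $z=-1/n$. By Lemma \ref{lem:lev}, $\|\Xi_1\|^2\le U(1/n)\le n^{1-3\gamma_0}$
for some $\gamma_0\in(0,1/3)$. By Lemma \ref{lem:conc}(ii), w.h.p.\
\eqref{eq:rel} holds with $\delta=n^{-\gamma}$. Then
$|\mu_j-n\lambda_j|\le\delta(n\lambda_j+1)$. Every $j$ with $\mu_j>\theta/2$
therefore satisfies
\[
  n\lambda_j\ge\theta/3,\qquad|\log(\mu_j/(n\lambda_j))|\le5\delta.
\]
Fix $i$ with $\mu_i>\theta$, and put $s_j=|\log(\mu_j/\mu_i)|$ for the indices in
the $i$-th sum in \eqref{eq:D}. There are at most $N(\theta/(3n))$ of them. The
number $\nu(s)$ of those with $s_j\le s$ is at most
$w_\theta(2s+10\delta)\le w_\theta(12(s\vee\delta))$. By Proposition
\ref{prp:gap} and $\mu_1\le n^{a+2}$, w.h.p.\ $\nu(s)=0$ for $s<n^{-a'-a-2}$,
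simultaneously for all $i$. By \eqref{eq:elem}, the $i$-th sum is at most
\[
  N\Big(\frac\theta{3n}\Big)+\sum_j\log_2\Big(1+\frac1{s_j}\Big)
  =N\Big(\frac\theta{3n}\Big)+\frac1{\log2}\int_0^\infty\frac{\nu(s)}{s(1+s)}\,ds.
\]
Splitting the integral at $\delta$ gives \eqref{eq:Dbound}.
\end{proof}

\section{Auxiliary results}

\begin{lemma}[Concentration inequalities]\label{lem:conc}
\
\begin{enumerate}[label=\normalfont(\roman*)]
\item Let $Z_1,\dots,Z_n$ be i.i.d.\ and centered in a separable Banach space,
with $\E\|Z_1\|^s<\infty$ for some $s>2$. Let $\Lambda=n\sup\E\ell(Z_1)^2$, the
supremum being over the dual unit ball. Then, for $t>0$,
\[
  \PP\Big\{\Big\|\sum_iZ_i\Big\|\ge2\E\Big\|\sum_iZ_i\Big\|+t\Big\}
  \le e^{-t^2/(3\Lambda)}+C_s\,n\,\E\|Z_1\|^s/t^s.
\]
\item Let $\Xi_1,\dots,\Xi_n$ be i.i.d.\ in a separable Hilbert space, with
$\|\Xi_1\|^2\le U$, $U\ge1$ and $W:=\E\,\Xi_1\otimes\Xi_1\preceq I$. Then, for
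$0<\delta\le1$,
\[
  \PP\Big\{\Big\|\frac1n\sum_i\Xi_i\otimes\Xi_i-W\Big\|>\delta\Big\}
  \le16Ue^{-n\delta^2/(3U)}.
\]
\end{enumerate}
\end{lemma}

Part (i) is the Fuk-Nagaev inequality of \cite{EL08} (Theorem 4 of the arXiv
version, with $\eta=\delta=1$). Part (ii) is the operator Bernstein inequality
with intrinsic dimension, see \cite[Theorem 7.7.1]{Tro15} and \cite{Min17}. Indeed,
the centered summands have norm at most $U$ and second moment at most $UW$, and
$\tr W\le U$.

For the Mat\'ern and squared exponential kernels $\kappa(x-x')$, we identify
$\HH$ with the closed span of $\{\kappa(\cdot-x):x\in\mathfrak X\}$ in the space
$\HH(\R^d)$ with squared norm $\int|\widehat f|^2/\hk$. Restriction to
$\mathfrak X$ is a contraction from $\HH(\R^d)$ onto $\HH$. We extend $g$ by zero.
The Mat\'ern function is the Gaussian mixture
$\kappa(x)=c\int_0^\infty v^{\alpha-1}e^{-c_2v-\pi^2|x|^2/v}dv$. It is thus smooth
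off the origin, and on bounded sets
\begin{equation}\label{eq:matder}
  |\partial^r\kappa(x)|\lesssim|x|^{(\alpha\wedge1)-r},\qquad r=1,2.
\end{equation}
For smooth kernels, the reproducing property for derivatives gives
\begin{equation}\label{eq:smoothder}
  |\partial^rf(x)|\le C_rn^{a/2}b_n^{-r}\|f\|_\HH,\qquad
  f\in\HH,\ x\in\mathfrak X.
\end{equation}

\begin{lemma}[Pointwise effective dimension]\label{lem:lev}
Assume {\normalfont(Geo)} and let
$U(t)=\sup_{x\in\mathfrak X}\sum_j\lambda_j\phi_j(x)^2/(\lambda_j+t)$. In the
Mat\'ern case, $U(t)\lesssim t^{-d/(2\alpha+d)}$ for $t\le1$. In the smooth case,
$U(1/n)\lesssim n^\epsilon b_n^{-d}$ for every $\epsilon>0$.
\end{lemma}

\begin{proof}
By the Cauchy-Schwarz inequality, $U(t)$ is the best constant in
$\sup_{\mathfrak X}f^2\le U(t)(\|f\|_2^2+t\|f\|_\HH^2)$, $f\in\HH$. The
Gagliardo-Nirenberg inequality on the cube gives
\[
  \sup_{\mathfrak X}f^2\le C_rR^d\big(\|f\|_2^2+R^{-2r}\|f\|_{H^r}^2\big),
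  \qquad R\ge1,\ r>d/2.
\]
In the Mat\'ern case, take $r=\alpha+d/2$ and $R=t^{-1/(2r)}$. In the smooth
case, take $R=n^{\epsilon/d}/b_n$ and a large integer $r$, and use
\eqref{eq:smoothder}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:move}]
Call a unit eigenvector $u$ with eigenvalue $\mu\ge1/2$ \emph{rigid} if
$|u^\top(\partial_{l,c}K)u|<n^{-2}$ for all $l,c$. We show that rigid
eigenvectors are nearly constant, so that two of them cannot be orthogonal. Write
$u(l)$ for the entries of $u$, and $G_n$ for the empirical design measure.

\textbf{Step 1: Smooth kernels.}
W.h.p., every point of the cube is within $\rho=C(\log n/n)^{1/d}$ of the design.
On this event, for every integer $r\ge1$ and smooth $\varphi$,
\begin{equation}\label{eq:samp}
  \sup_{\mathfrak X}|\varphi|
  \le C_r\big(\max_l|\varphi(X_l)|+\rho^r\|\varphi\|_{C^r}\big).
\end{equation}
To see this standard inequality, consider a subcube of side $A\rho$ with
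$A=A(r,d)$ large. By Markov's inequality for polynomials, the supremum of a
polynomial of degree less than $r$ over the subcube is at most twice its maximum
over the design points in it, in absolute value. Apply this to a Taylor
polynomial of $\varphi$.

Let $u$ be rigid and $f=\sqrt n\,\mu^{-1}S^*u$. Then $f(X_l)=\sqrt n\,u(l)$ and
$\|f\|_\HH^2=n/\mu\le2n$. Moreover,
\[
  u^\top(\partial_{l,c}K)u=2u(l)\,\partial_c(S^*u)(X_l)
  =\frac\mu n\,\partial_c(f^2)(X_l).
\]
By \eqref{eq:samp} and \eqref{eq:smoothder},
$\sup|\partial_c(f^2)|\le C_r(n^{-1}+\rho^rn^{a+1}b_n^{-r-1})$. This tends to zero
for large $r$, as $\rho/b_n$ decays polynomially. Since $\int f^2dG_n=1$, we get
$f^2=1+o(1)$ uniformly. By continuity, all entries of $u$ have the same strict
sign. Two such vectors are not orthogonal.

\textbf{Step 2: Mat\'ern kernels, passage to a limit.}
Almost surely, the points of the infinite design sequence are distinct and
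$G_n\to G$ weakly. Fix such a sequence. It suffices to show that orthogonal rigid
pairs exist for only finitely many $n$. Suppose otherwise, and follow one member
$u$ of each pair, with eigenvalue $\mu$. Put
\[
  \nu_n=\mu^{-1/2}\sum_lu(l)\delta_{X_l},\qquad f_n=\kappa*\nu_n.
\]
Then $\|f_n\|_\HH^2=\int\hk|\widehat\nu_n|^2=1$, $f_n(X_l)=\sqrt\mu\,u(l)$ and
$\nu_n=(n/\mu)f_nG_n$. Along a subsequence, $f_n\to f$ weakly in $\HH$. The unit
ball of $\HH$ is equicontinuous, so the convergence is uniform on $\mathfrak X$.
In particular,
\[
  \mu/n=\int f_n^2\,dG_n\to\lambda:=\|f\|_2^2.
\]
For a smooth vector field $V$, let
$k_V(x,y)=(V(x)-V(y))\cdot\nabla\kappa(x-y)$, with $k_V(x,x)=0$. This function is
continuous by \eqref{eq:matder}. Rigidity gives
\begin{equation}\label{eq:flow}
  \iint k_V\,d\nu_n\,d\nu_n
  =\frac1\mu\sum_{l,c}V_c(X_l)\,u^\top(\partial_{l,c}K)u\longrightarrow0.
\end{equation}

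\textbf{Step 3: The limit is not zero.}
We use a dilation, as in virial identities. Suppose that $\lambda=0$. Then $f$
vanishes on $\mathfrak X$, so $f=0$ in $\HH$. Let $\chi\in C_c^\infty$ equal one
on $\mathfrak X$. Then $\widehat\nu_n(\xi)$ is the pairing in $\HH(\R^d)$ of
$f_n$ with $\chi e^{-2\pi\mathrm i\xi\cdot(\cdot)}$. It therefore tends to zero,
boundedly on compact sets of $\xi$. So the probability measures
$\hk|\widehat\nu_n|^2d\xi$ give vanishing mass to each compact set.

For $V(x)=x$, the kernel $k_V$ is stationary with Fourier transform
$-d\,\hk-\xi\cdot\nabla\hk$. Hence
\[
  \iint k_V\,d\nu_n\,d\nu_n
  =\int\Big(2\alpha-\frac{(2\alpha+d)c_2}{c_2+|\xi|^2}\Big)
  \hk|\widehat\nu_n|^2\,d\xi\longrightarrow2\alpha,
\]
which contradicts \eqref{eq:flow}.

\textbf{Step 4: The limit is constant.}
As $\lambda>0$, we may pass to the limit in $f_n=(n/\mu)\kappa*(f_nG_n)$ and
obtain $\lambda f=\kappa*(fg)$. Since $\nabla\kappa$ is locally integrable and
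$fg$ is bounded, $f$ is $C^1$ with $\lambda\nabla f=\nabla\kappa*(fg)$. By
\eqref{eq:flow} and the oddness of $\nabla\kappa$,
\[
  0=\lambda^{-2}\iint k_V(x,y)f(x)f(y)\,G(dx)\,G(dy)
  =\lambda^{-1}\int V\cdot\nabla(f^2)\,dG
\]
for every $V$. Thus $f$ is a nonzero constant on the cube. Along a further
subsequence, the same holds for the limit $\tilde f$ of the functions
$\tilde f_n$ built from the other members of the pairs. But orthogonality gives
$\int f_n\tilde f_n\,dG_n=0$, so $\int f\tilde f\,dG=0$. This is a contradiction.
\end{proof}

\section{Proofs for the Examples}\label{app:ex}

For the Mat\'ern kernel, fix $\theta\ge1$ and put
$\Omega=(n/\theta)^{1/(2\alpha+d)}$. For the squared exponential kernel, put
$\theta=1$ and $\Omega=n^{1/(2\beta+d)}$, so that
\begin{equation}\label{eq:sehat}
  \hk(\xi)=(\sqrt\pi\,b_n)^de^{-\pi^2b_n^2|\xi|^2}
  =(\pi\log n)^{d/2}\,\Omega^{-d}\,n^{-\pi^2|\xi|^2/\Omega^2}.
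\end{equation}
Both kernels satisfy (Geo), and $\hk$ is radially decreasing and bounded uniformly
in $n$. We write $\hk(R)$ for its value at $|\xi|=R$. Let
$J(R)=\#\{z\in\mathbb Z^d:|z|\le R\}\sim v_dR^d$, where
$v_d=\pi^{d/2}/\Gamma(1+d/2)$.

The next two lemmas are estimates of Weyl type, in the tradition of \cite{Wid63}.
We prove the versions we need, which are uniform in the length scale.

\begin{lemma}[Counting eigenvalues]\label{lem:count}
For both kernels, $\lambda_{J(R)}\gtrsim\hk(R+1)$ for all $R\ge0$. For the
squared exponential kernel, $\sum_j(n\lambda_j\wedge1)\lesssim\Omega^d$ and,
uniformly in $y\le1$,
\begin{equation}\label{eq:weyl}
  \Omega^{-d}N(\Omega^{-d}n^{-y})\longrightarrow W(y):=v_d\pi^{-d}(y\vee0)^{d/2}.
\end{equation}
\end{lemma}

\begin{proof}
Fix a real Schwartz function $\chi$ such that $\chi\ge1$ on the cube and
$\widehat\chi$ is supported in the unit ball. Let $P$ be a real $1$-periodic
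trigonometric polynomial with frequencies $|z|\le R$. Then
\[
  \hk(R+1)\|\chi P\|_{\HH(\R^d)}^2\le\|\chi P\|_{L^2}^2
  \lesssim\int_{\mathfrak X}P^2\,dx\lesssim\|\chi P\|_2^2.
\]
These functions form a space of dimension $J(R)$, so the first claim follows from
the min-max principle. With $R=\varrho\Omega$ and $\varrho<\sqrt y/\pi$,
\eqref{eq:sehat} gives the lower bound in \eqref{eq:weyl} for fixed $y>0$.

For the upper bound, fix $\ell>1$ and $\varrho>0$, and periodize:
\[
  \kappa^{\mathrm{per}}(x)=\sum_{z\in\mathbb Z^d}\kappa(x+\ell z)
  =\ell^{-d}\sum_{z\in\mathbb Z^d}\hk(z/\ell)e^{2\pi\mathrm iz\cdot x/\ell}.
\]
On $[-1,1]^d$, we have
$0\le\kappa^{\mathrm{per}}-\kappa\le\eta_n:=Ce^{-(\ell-1)^2/b_n^2}$, which is
smaller than every power of $n$. Let $\kappa'$ be the part of the Fourier series
with $|z|\le\ell\varrho\Omega$. Its integral operator on $L^2(G)$ has rank at most
$J=J(\ell\varrho\Omega)$. The operator of $\kappa^{\mathrm{per}}-\kappa'$ is
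positive with norm at most $\|g\|_\infty\hk(\varrho\Omega)$. Hence
\[
  \lambda_{J+1}\le\|g\|_\infty\hk(\varrho\Omega)+\eta_n
  =\Omega^{-d}n^{-\pi^2\varrho^2+o(1)}.
\]
Letting $\ell\downarrow1$ and $\varrho\downarrow\sqrt{y\vee0}/\pi$ proves
\eqref{eq:weyl} pointwise. The convergence is uniform because the functions are
monotone and the limit is continuous.

Finally, take $\ell=2$ and $\varrho=1$. The same comparison gives
$\sum_{j\le J}\lambda_j\ge\kappa'(0)-J\eta_n$. Therefore
\[
  \sum_{j>J}\lambda_j\le\kappa^{\mathrm{per}}(0)-\kappa'(0)+J\eta_n
  \lesssim n^{-\pi^2/2}\sum_zb_n^de^{-\pi^2b_n^2|z|^2/8}+J\eta_n\lesssim n^{-1}.
\]
Thus $\sum_j(n\lambda_j\wedge1)\le J+C\lesssim\Omega^d$.
\end{proof}

\begin{lemma}[No clustering]\label{lem:ncl}
Both kernels satisfy {\normalfont(NCl)} with $m_n=\lceil\Omega^d\rceil$, and with
$L$ and $\gamma$ independent of $\theta$.
\end{lemma}

\begin{proof}
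For the Mat\'ern kernel, $N(t)\le2U(t)$ and Lemma \ref{lem:lev} give
$N(\theta/(3n))\lesssim\Omega^d$. For the squared exponential kernel, this follows
from \eqref{eq:weyl}. This settles $s\ge1$. Let now $n^{-\gamma}\le s\le1$ and
$\theta/(3n)\le t\le\kappa(0)$, and put
\[
  \mathcal J=\{j:t\le\lambda_j\le e^st\},\qquad
  \Phi(x)=\sum_{j\in\mathcal J}\phi_j(x)^2.
\]
Then $|\mathcal J|=\int\Phi\,dG$. Let $\zeta\le1$ be a H\"older exponent of $g$,
and put $\rho=n^{-\gamma/\zeta}$. We bound $\Phi(x)$ at points $x$ of distance
more than $\rho$ from the boundary, by the classical device of freezing the
coefficient $g$ at $x$.

\textbf{Step 1: A resolvent identity.}
Put $z=t(1+\mathrm is)$ and define $\psi$ by $\widehat\psi=\hk/(g(x)\hk-z)$. On
$\R^d$, we have $\lambda_j\phi_j=\kappa*(g\phi_j)$. Thus
$\widehat\phi_j=\widehat\psi\,\big(g(x)\widehat\phi_j-(z/\lambda_j)\widehat{g\phi_j}\big)$,
and
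\[
  \phi_j(x)=\Big(1-\frac z{\lambda_j}\Big)\int\psi(x-y)\phi_j(y)\,G(dy)
  +\int_{\R^d}\psi(x-y)\big(g(x)-g(y)\big)\phi_j(y)\,dy.
\]
For $j\in\mathcal J$, we have $|1-z/\lambda_j|\le2s$. For $|y-x|\le\rho$, we have
$|g(x)-g(y)|\lesssim s\,g(y)$. We apply Bessel's inequality in $L^2(G)$ to the
first integral and to this part of the second. For the remaining part, Bessel's
inequality in $\HH(\R^d)$ gives
$\sum_j\lambda_j|\int\phi_j\varphi\,dy|^2\le\int\hk|\widehat\varphi|^2\lesssim\|\varphi\|_{L^2}^2$
for every $\varphi\in L^2(\R^d)$. Altogether,
\begin{equation}\label{eq:Phi}
  \Phi(x)\lesssim s^2\|\psi\|_{L^2}^2+t^{-1}\int_{|y|>\rho}|\psi(y)|^2\,dy.
\end{equation}

\textbf{Step 2: The main term.}
Write $\widehat\psi=A(v)/g(x)$, where $v=\log(g(x)\hk/t)$ and
$A(v)=e^v/(e^v-1-\mathrm is)$. We have
\begin{equation}\label{eq:den}
  |e^v-1-\mathrm is|\gtrsim\big(s\vee(|v|\wedge1)\big)(1+e^v).
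\end{equation}
Therefore $s^2|A(v)|^2\lesssim\mathbf 1\{|v|\le\sqrt s\}+s(1\wedge e^v)$. The
explicit formulas for $\hk$ show that $\int(1\wedge e^v)\,d\xi\lesssim\Omega^d$.
They also show that $|v|\le\sqrt s$ confines $|\xi|^2$ to a subinterval of
$[0,C\Omega^2]$ of length $O(\sqrt s\,\Omega^2)$. As $y\mapsto y^{d/2}$ is locally
$1/2$-H\"older, this set has volume $O(s^{1/4}\Omega^d)$. So
$s^2\|\psi\|_{L^2}^2\lesssim s^{1/4}\Omega^d$.

\textbf{Step 3: The tail.}
By induction, $A^{(l)}(v)=e^vP_l(e^v)/(e^v-1-\mathrm is)^{l+1}$ for $l\ge1$, where
$P_l$ has degree less than $l$ and bounded coefficients. By \eqref{eq:den},
$|A^{(l)}(v)|\lesssim s^{-l-1}e^{-|v|}$. For $l\ge1$, we have
$|\partial^lv|\lesssim\langle\xi\rangle^{-l}$ in the Mat\'ern case, and
$|\partial^lv|\lesssim(b_n\langle b_n\xi\rangle)^l$ in the squared exponential
case. For $r\ge1$, the chain rule gives, respectively,
\[
  |\partial^r\widehat\psi|\lesssim s^{-r-1}\,t\,\langle\xi\rangle^{2\alpha+d-r}
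  \qquad\text{and}\qquad
  |\partial^r\widehat\psi|\lesssim
  s^{-r-1}\,t^{-1}(b_n\langle b_n\xi\rangle)^r\,\hk(\xi).
\]
Fix $r$ so large that $r>2\alpha+2d$ in the first case and $b_n^r\le n^{-2}$ in
the second. Since $t\ge1/(3n)$, both bounds give
$\|\partial^r\widehat\psi\|_{L^2}\lesssim s^{-r-1}t$. By Plancherel's theorem, the
last term in \eqref{eq:Phi} is $O(\rho^{-2r}s^{-2r-2})$. As $\Omega$ grows like a
power of $n$, this is $o(n^{-\gamma}\Omega^d)$ if $\gamma\le1/4$ is small enough.

\textbf{Step 4: The boundary layer.}
Everywhere on the cube, $\Phi\le4U(1/n)\le n^{\gamma/2}\Omega^d$ for large $n$, by
Lemma \ref{lem:lev}. The layer of width $\rho$ has measure $O(n^{-\gamma})$, so it
contributes $O(n^{-\gamma/2}\Omega^d)$ to $\int\Phi\,dG$. Adding up,
$|\mathcal J|\lesssim s^{1/4}\Omega^d\le s^\gamma\Omega^d$. The value of $\theta$
only affects how large $n$ has to be.
\end{proof}

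\begin{proof}[Proof of Corollary \ref{cor:mat}]
Put $R=n^{1/(2\alpha+d)}$ and $\varepsilon_n=R^{-\alpha}$, so that
$n\varepsilon_n^2=R^d$. Extend $f_0$ to $\R^d$ within $H^\alpha$, and set
$\widehat h=\widehat f_0\mathbf 1\{|\xi|\le R\}$. Then
$\|h-f_0\|_2\lesssim R^{-\alpha}$ and $\|h\|_\HH^2\lesssim R^d$. Also
$\sum_j(n\lambda_j\wedge1)\le2U(1/n)\lesssim R^d$. Hence (Rate) holds.

By Lemma \ref{lem:ncl} and Theorem \ref{thm:main}(c), it suffices that
$m\ge C(\lceil\theta^{-d/(2\alpha+d)}R^d\rceil+\log n)$, where $C$ does not depend
on $\theta$. If $\liminf m/R^d>0$, this holds for a large fixed $\theta$.

Conversely, Lemma \ref{lem:count} gives $\lambda_j\gtrsim j^{-1-2\alpha/d}$. So
$\varepsilon_n^{-2}\sum_{j>m}\lambda_j\gtrsim(R^d/m)^{2\alpha/d}$, and Theorem
\ref{thm:lower} applies if $\liminf m/R^d=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:se}]
Put $y_*=2\beta/(2\beta+d)$ and $\varepsilon_n^2=n^{-y_*}$. Then
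$n\varepsilon_n^2=\Omega^d$ and $W(y_*)=c_*$. Define $h$ by truncating
$\widehat f_0$ at $R=\Omega\sqrt{y_*}/\pi$, where $\hk(R)\ge1/n$ by
\eqref{eq:sehat}. Then $\|h-f_0\|_2\lesssim\varepsilon_n$. The logarithm of
$r^{-2\beta}/\hk(r)$ is convex in $\log r$, so
\[
  \|h\|_\HH^2\lesssim\max_{1\le r\le R}\frac{r^{-2\beta}}{\hk(r)}
  =\frac1{\hk(1)}\vee\frac{R^{-2\beta}}{\hk(R)}\lesssim\Omega^d.
\]
Together with Lemma \ref{lem:count}, this proves (Rate).

By \eqref{eq:weyl}, $N(1/(3n))=(c_*+o(1))\Omega^d$. A window $[t,e^st]$ corresponds
to an interval of $y$ of length $s/\log n$, so $w_1(s)=o(\Omega^d)$ for each fixed
$s$. By Lemma \ref{lem:ncl} and dominated convergence, the last two terms of
\eqref{eq:Dbound} are $o(\Omega^d)$. Thus $D_1\le(c_*+o(1))\Omega^d$ w.h.p., and
Proposition \ref{prp:risk} gives (i).

For (ii), let $m\le(c_*-2\epsilon)\Omega^d$ along a subsequence. Choose $y<y_*$
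with $W(y)>c_*-\epsilon$. By \eqref{eq:weyl}, at least $\epsilon\Omega^d$ of the
eigenvalues with $j>m$ are at least $\Omega^{-d}n^{-y}$. Hence
$\varepsilon_n^{-2}\sum_{j>m}\lambda_j\ge\epsilon n^{y_*-y}\to\infty$, and Theorem
\ref{thm:lower} applies.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:series}]
Let $m_n=\lfloor\bar m\rfloor$. For both sequences, $\lambda_{m_n+1}\le1/n$, and
$\log(\lambda_j/\lambda_{j+1})\gtrsim1/m_n$ for $j\le m_n$. Moreover,
$n\sum_{j>m_n}\lambda_j\lesssim m_n$. In the exponential case, this follows from
$n\lambda_j\le\exp(1-(j/\bar m)^{1/d})$ for $j>m_n$. The conditions on $\beta$ and
$p$ give $d/(2\beta+d)<q$, so (Gap) holds.

Let $h$ be the projection of $f_0$ onto $\phi_1,\dots,\phi_{m_n}$. Then
$n\|h-f_0\|_2^2\lesssim nm_n^{-2\beta/d}\asymp m_n$. The logarithm of
$j^{-2\beta/d}/\lambda_j$ is convex in $\log j$, so
$\|h\|_\HH^2\lesssim\lambda_1^{-1}\vee n\bar m^{-2\beta/d}\lesssim m_n$. Thus
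(Rate) holds with $n\varepsilon_n^2\asymp m_n$, and Theorem \ref{thm:main}(a)
applies.
\end{proof}

\section{Complementary results}\label{app:comp}

\begin{proof}[Proof of Corollary \ref{cor:SS}]
\textbf{Step 1: (Rate).}
Condition \eqref{eq:cfun} supplies the function $h$. It also gives
\[
  e^{-Cn\varepsilon_n^2}\le\PP\{\|F\|_2<\varepsilon_n\}
  \le e^{n\varepsilon_n^2/2}\,\E e^{-n\|F\|_2^2/2}
  =e^{n\varepsilon_n^2/2}\prod_j(1+n\lambda_j)^{-1/2}.
\]
As $x\wedge1\le\log_2(1+x)$, we get
$\sum_j(n\lambda_j\wedge1)\lesssim n\varepsilon_n^2$.

\textbf{Step 2: (Gap).}
We may take the constant in $\lambda(Cj)\le\lambda(j)/2$ to be an integer $C\ge2$.
By convexity,
\[
  \lambda_j-\lambda_{j+1}\ge\frac{\lambda_j-\lambda_{Cj}}{(C-1)j}
  \ge\frac{\lambda_j}{2Cj}.
\]
Next, $m_n\log n=o(n^q)$. Indeed, $q=1/2$ for $p\ge6$, and $(p-4)/8<1/4<q$ for
$4<p<6$.

Let $B=(\phi_j(X_i))_{i\le n,\,j\le m_n+1}$. The fourth moment bound gives
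$\E\|B^\top B/n-I\|_{\mathrm{HS}}^2\lesssim m_n^2/n\to0$. Since
$K\succeq\lambda_{m_n+1}BB^\top$, w.h.p.\
$\widehat\lambda_{m_n+1}\ge\lambda_{m_n+1}/2$. Hence
$\lambda_{m_n+1}\le4\E\widehat\lambda_{m_n+1}\le L/n$ for a constant $L$.

The kernel is fixed and the last bound holds for all large $n$. So
$N(t)=o(t^{-q})$ as $t\to0$, and
\[
  n\sum_{j>m_n}\lambda_j\le n\sum_j\Big(\lambda_j\wedge\frac Ln\Big)
  =n\int_0^{L/n}N(t)\,dt=o(n^q).
\]
This proves (Gap). Since $m_n\gtrsim\log n$, the risk bound follows from Theorem
\ref{thm:main}(a).
\end{proof}

\end{document}
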